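\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MMD}{\mathrm{MMD}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Diffusion Bound for Reference Set\\
Kernel Maximum Mean Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Cloninger's bound on the error made by
computing kernel maximum mean discrepancy on a weighted reference set. The proof
applies the Cauchy--Schwarz inequality to one identity and needs no quadrature
theorem. It gives a sharper inequality that holds with no spectral assumption.
The original bound follows under the two conditions used in its original proof.
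One of these is missing from the printed statement, and we show by example that
the statement is false without it.
\end{abstract}

\section{Introduction}

This note simplifies the proof of the main theorem of \cite{cloninger}, which
measures the accuracy lost by subsampling a kernel two sample statistic. Given
samples $X$ and $Y$ of sizes $n$ and $m$, the maximum mean discrepancy (MMD)
\cite{gretton} for a kernel $K$ is defined by
\[
\MMD^2(X,Y;K)=\frac1{n^2}\sum_{x,x'\in X}K(x,x')
+\frac1{m^2}\sum_{y,y'\in Y}K(y,y')
-\frac2{nm}\sum_{x\in X,\,y\in Y}K(x,y).
\]
To avoid the quadratic cost, Cheng, Cloninger and Coifman \cite{cheng} compare
the samples only at a small set of reference points. Cloninger
\cite[Theorem~2]{cloninger} puts weights on these points and bounds the error by
how evenly one step of a random walk spreads the weights over the data.

The proof in \cite{cloninger} is the only one we know. It breaks the error into
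three terms, estimates two directly, and passes the main one to the graph
quadrature theorem of Linderman and Steinerberger \cite{ls}. The proof of that
theorem in turn expands the error in eigenvectors and compares a band-limited
seminorm with a diffused norm. Later work on coresets \cite{vahidian} also takes
the quadrature theorem as an input. We replace both layers of the argument by
the two-term identity \eqref{eq:identity}. It writes the integrand as a diffused
function plus a remainder, and moves the diffusion onto the weights.

The ingredients are familiar. Moving the diffusion by self-adjointness is
offered as intuition in \cite[Section~2.3]{ls}, and our identity is an exact
form of that remark. The formula for the distance of the diffused weights from
uniform is in \cite{ls,vahidian}. Cloninger and Mhaskar \cite{cm} measure a
function on a graph by the norm of a preimage under a matrix. Allowing a
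remainder is standard in misspecified kernel quadrature \cite{kanagawa}, and is
called an approximate source condition in inverse problems \cite{hofmann}.

The statement in \cite{cloninger} needs a correction. Its proof uses a bound on
a high frequency residual. The smallness of this residual is announced there as
an assumption, but the bound is not among the printed hypotheses, and read
literally the theorem is false. We prove the theorem with this hypothesis
restored, as a special case of an unconditional inequality.
Section~\ref{sec:bound} contains the whole proof. Section~\ref{sec:residual}
discusses the residual hypothesis, and Section~\ref{sec:example} gives the
counterexample.

\section{The Diffusion Bound}\label{sec:bound}

Let $Z=X\cup Y$ be the pooled list of $N=n+m$ points. We treat functions on $Z$
as vectors in $\R^N$ with the Euclidean norm. Let $k$ be a nonzero, nonnegative,
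symmetric kernel on $Z$, and let $K=k^2$ be its matrix square. Set
\[
w=\frac{\one_X}{n}-\frac{\one_Y}{m},\qquad
f(z)=N\,(kw)(z)^2,\qquad
u=\frac{\one}{N}.
\]
Take a reference set $R\subset Z$ with weights $a$ that sum to $1$, extended by
zero to $Z$. With $k_R$ the restriction of $k$ to $Z\times R$, the weighted
statistic of \cite{cloninger} is by definition
$\MMD_a^2(X,Y;k_R)=\sum_{r\in R}a(r)f(r)$. We wish to bound
\[
E=\MMD_a^2(X,Y;k_R)-\MMD^2(X,Y;K).
\]
We first reprove \cite[Lemma~1]{cloninger} in the form we need.

\begin{lemma}\label{lem:error}
$E=\langle a-u,f\rangle$.
\end{lemma}

\begin{proof}
$\MMD^2(X,Y;K)=\langle w,k^2w\rangle=\|kw\|^2=\langle u,f\rangle$.
\end{proof}

Let $D$ be the diagonal matrix of row sums of $K$, and $d_{\max}$ its largest
entry. The lazy random walk
\[
P=I+\frac{K-D}{d_{\max}}
\]
is symmetric and satisfies $Pu=u$. We use nothing else about it. Fix
$\lambda>0$, and let $\Pi$ be the orthogonal projection onto the span of the
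eigenvectors of $P$ whose eigenvalues exceed $\lambda$ in absolute value. (It is
written $\Phi_\lambda\Phi_\lambda^*$ in \cite{cloninger}.)

\begin{theorem}\label{thm:main}
For every reference set $R$ and all weights $a$ that sum to $1$,
\begin{equation}\label{eq:main}
|E|\le\frac{\|\Pi f\|}{\lambda}\Big(\|Pa\|^2-\frac1N\Big)^{1/2}
+\|f-\Pi f\|\Big(\|a\|^2-\frac1N\Big)^{1/2}.
\end{equation}
In particular, let $\tau=\MMD(X,Y;K)$ and suppose that
\[
\textup{(A)}\quad\|\Pi f\|=(1-\epsilon)\tau,
\qquad\qquad
\textup{(B)}\quad\|f-\Pi f\|\le\epsilon\tau .
\]
Then, unless both sides are zero,
\begin{equation}\label{eq:original}
|E|<\tau\left[\frac{1-\epsilon}{\lambda}\Big(\|Pa\|^2-\frac1N\Big)^{1/2}
+\Big(\frac1{\sqrt N}+\|a\|\Big)\epsilon\right].
\end{equation}
\end{theorem}

\begin{proof}
Divide each eigenvector component of $\Pi f$ by its eigenvalue. This gives $h$
with $Ph=\Pi f$ and $\|h\|\le\|\Pi f\|/\lambda$, strictly if $\Pi f\ne0$. Since
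$P$ is symmetric and fixes $u$,
\begin{equation}\label{eq:identity}
\langle a-u,f\rangle=\langle Pa-u,\,h\rangle+\langle a-u,\,f-Ph\rangle .
\end{equation}
Both $b=a$ and $b=Pa$ satisfy $\langle b,u\rangle=1/N=\|u\|^2$, so
$\|b-u\|^2=\|b\|^2-1/N$. Cauchy--Schwarz in \eqref{eq:identity} now gives
\eqref{eq:main}.

Substituting (A) and (B) gives \eqref{eq:original}. A nonzero first term makes
the inequality strict because then $\|h\|<\|\Pi f\|/\lambda$, and a nonzero
second term does so because $\|a-u\|<\|a\|$.
\end{proof}

Since $Pa=d_{\max}^{-1}(K+d_{\max}I-D)\sum_{r}a(r)\delta_r$, inequality
\eqref{eq:original} is exactly the conclusion of \cite[Theorem~2]{cloninger}.
The exception for two zero sides is unavoidable, as $\tau=0$ shows.

Keeping $a-u$ together also improves the residual factor from $N^{-1/2}+\|a\|$
to $(\|a\|^2-1/N)^{1/2}$. For equal weights this is $(1/|R|-1/N)^{1/2}$, and the
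whole bound \eqref{eq:main} vanishes when $R=Z$.

Identity \eqref{eq:identity} holds for all vectors $f$ and $h$, and with any
power $P^\ell$ in place of $P$. The quadrature theorem of \cite{ls} is the case
$f=P^\ell h$, with $h$ found by the same division. The choice $h=f$ gives a bound
with no eigenvectors in it, namely $|E|\le\|f\|\,\|Pa-u\|+\|f-Pf\|\,\|a-u\|$.

\section{The High Frequency Residual}\label{sec:residual}

Only (A) is printed in \cite[Theorem~2]{cloninger}, but (B) is part of that
paper's argument. The paragraph before the theorem assumes that $\|f-\Pi f\|$ is
small, the last inequality of the proof replaces this norm by $\epsilon\tau$,
and Section~3 there plots it under the name $\tau\epsilon$.

Condition (B) does not follow from (A), for two reasons. First, $\tau$ is the
square root of the mean of $f$, which in general differs from $\|f\|$. Second,
even when $\|f\|=\tau$, Pythagoras turns (A) into
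$\|f-\Pi f\|=\tau\sqrt{2\epsilon-\epsilon^2}$, which exceeds $\epsilon\tau$ for
$0<\epsilon<1$. Under (A) alone, \eqref{eq:main} still applies, with
$\|f-\Pi f\|^2=\|f\|^2-(1-\epsilon)^2\tau^2$.

For a suitably scaled kernel, however, the printed statement holds as it stands.

\begin{corollary}\label{cor:scaled}
If $0\le k(x,z)\le1/(\sqrt2\,N)$ for all $x,z\in Z$, and $\tau>0$, then
\textup{(A)} alone implies \eqref{eq:original}.
\end{corollary}

\begin{proof}
Each entry of $kw$ is a difference of two averages of entries of $k$, so
$|(kw)(z)|\le1/(\sqrt2\,N)$. Hence $f\le|kw|/\sqrt2$ pointwise, and
$\|f\|\le\tau/\sqrt2$. By orthogonality,
$\|\Pi f\|+\|f-\Pi f\|\le\sqrt2\,\|f\|\le\tau$, so (A) implies (B). Also
$\epsilon\ge1-1/\sqrt2$, so the right side of \eqref{eq:original} is positive.
\end{proof}

Every kernel meets this size condition after multiplication by a positive
constant, which changes neither $P$ nor $\Pi$. The rescaling does change
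$\epsilon$, which is then bounded away from zero.

\section{An Example}\label{sec:example}

We show that (A) alone does not imply \eqref{eq:original} in general, even for a
normalized Gaussian kernel and arbitrarily large samples. Let $m=3n$, and let $Z$
be the $N=4n$ vertices of a regular simplex with unit edges. Let $k$ be the
Gaussian $e^{-\|x-z\|^2/\sigma^2}$ divided by its common row sum. If $J$ is the
matrix with all entries $1/N$ and $t=e^{-1/\sigma^2}$, then
\[
k=\alpha I+(1-\alpha)J,\qquad
P=K=\alpha^2I+(1-\alpha^2)J,\qquad
\alpha=\frac{1-t}{1+(N-1)t}.
\]
Every $\alpha\in(0,1)$ arises from some bandwidth. Take $\lambda=1/2$ and
$\alpha^2\le3/16$, so that $\Pi=J$.

Since $kw=\alpha w$, we have $\tau^2=4\alpha^2/(3n)$, and $f$ equals $3\tau^2$ on
$X$ and $\tau^2/3$ on $Y$. Thus $\Pi f=\tau^2\one$, and (A) holds with
\[
1-\epsilon=2\sqrt n\,\tau=\frac{4\alpha}{\sqrt3}.
\]
Every $\epsilon\in[0,1)$ occurs in this way. Now take $R=X$ with equal weights.
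Then
\[
E=2\tau^2=\frac{(1-\epsilon)\tau}{\sqrt n},\qquad
\|a\|=\frac1{\sqrt n},\qquad
\|Pa-u\|=\alpha^2\|a-u\|=\frac{\sqrt3\,\alpha^2}{2\sqrt n}.
\]
After division by $\tau/\sqrt n$, inequality \eqref{eq:original} reads
\begin{equation}\label{eq:false}
1-\epsilon<\sqrt3\,\alpha^2(1-\epsilon)+\tfrac32\,\epsilon .
\end{equation}
Because $\sqrt3\,\alpha^2<1/3$, this is false for every $0\le\epsilon\le4/13$.

Reading $\tau$ as $\|f\|$ does not rescue the statement. Here
$\|f\|^2=28n\tau^4/3=112\alpha^2\tau^2/9$, so the two readings agree at
$\alpha^2=9/112$. At that value the left side of \eqref{eq:false} is
$\sqrt{3/7}>0.65$, and the right side is less than $0.61$.

The example also shows that the residual term in \eqref{eq:main} is sharp. The
vectors $f-\Pi f$ and $a-u$ are positive multiples of each other, and $\Pi f$ is
constant, so the second term of \eqref{eq:main} equals $E$. The first term
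equals $\sqrt3\,\alpha^2E$. The ratio of the two sides of \eqref{eq:main}
therefore tends to $1$ as $\alpha\to0$.

\section{Conclusions}

The diffusion bound for reference set MMD follows from one identity, which uses
only that the lazy walk is symmetric and fixes constants. The resulting
inequality \eqref{eq:main} is unconditional, has a sharp residual term, and
contains the bound of \cite{cloninger} under the conditions used to derive it.
Condition (B) cannot be dropped in general. We have not addressed the separate
question, raised in \cite{cloninger}, of when pointwise products of
eigenfunctions keep the residual small.

\begin{thebibliography}{9}

\bibitem{cheng}
X.~Cheng, A.~Cloninger and R.~R.~Coifman.
Two-sample statistics based on anisotropic kernels.
arXiv:1709.05006, 2017.

\bibitem{cloninger}
A.~Cloninger.
Bounding the error from reference set kernel maximum mean discrepancy.
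arXiv:1812.04594, 2018.

\bibitem{cm}
A.~Cloninger and H.~N.~Mhaskar.
A low discrepancy sequence on graphs.
\emph{J. Fourier Anal. Appl.}, 27(5):76, 2021.

\bibitem{gretton}
A.~Gretton, K.~M.~Borgwardt, M.~J.~Rasch, B.~Sch\"olkopf and A.~Smola.
A kernel two-sample test.
\emph{J. Mach. Learn. Res.}, 13:723--773, 2012.

\bibitem{hofmann}
B.~Hofmann.
Approximate source conditions in Tikhonov--Phillips regularization and
consequences for inverse problems with multiplication operators.
\emph{Math. Methods Appl. Sci.}, 29, 2006.

\bibitem{kanagawa}
M.~Kanagawa, B.~K.~Sriperumbudur and K.~Fukumizu.
Convergence analysis of deterministic kernel-based quadrature rules in
misspecified settings.
arXiv:1709.00147, 2017.

\bibitem{ls}
G.~C.~Linderman and S.~Steinerberger.
Numerical integration on graphs: where to sample and how to weigh.
\emph{Math. Comp.}, 89, 2020. arXiv:1803.06989.

\bibitem{vahidian}
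S.~Vahidian, B.~Mirzasoleiman and A.~Cloninger.
Coresets for estimating means and mean square error with limited greedy samples.
In \emph{Proc. 36th Conference on Uncertainty in Artificial Intelligence},
pages 350--359, 2020.

\end{thebibliography}

\end{document}
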